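# Subsampling Amplifies Concentrated and Gaussian Differential Privacy after a Small Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling at rate $\lambda$ shrinks the typical privacy loss by a factor of $\lambda$, but it leaves the rare large losses almost unchanged. For this reason it amplifies neither zero-concentrated differential privacy (zCDP) nor Gaussian differential privacy (GDP), and the Gaussian approximation of DP-SGD fails for small $\delta$. Existing analyses discard the rare losses for one pair of datasets at a time and charge them to $\delta$.

We show that these losses can be removed from the algorithm itself, for all datasets at once. Every subsampled $\rho$-zCDP algorithm with expected batch size $n$ is within total variation distance $\gamma$ of an $O(\lambda^2\rho)$-zCDP algorithm, provided that $\rho\ln(n/\gamma)=O(1)$. The parameter approaches the optimal value $\lambda^2\rho$ when this product and $\gamma$ are small. Nothing is assumed about the domain or the output space. For constant $\rho$ we determine the optimal parameter up to a factor $O(\ln n)$.

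For $t$ adaptive subsampled steps with any fixed $\rho$, a correction of size $t^{-\Omega(\ln t)}$ gives $O(t\lambda^2)$-zCDP. The corrected DP-SGD therefore has the central limit rate for every $\delta$. It has the sharp constant whenever $\ln(1/\delta)=o(t)$, whereas the uncorrected algorithm has this rate only for $\ln(1/\delta)=O(\ln^2t)$. In the scaling of the central limit theorem, and for records of $o(\sqrt t)$ bits, the corrected algorithm is $(\mu+o(1))$-GDP for the limiting parameter $\mu$, with no shift in $\varepsilon$ or $\delta$. The corrections are not computationally efficient.

## 1 Introduction

Zero-concentrated differential privacy (zCDP) [BS16] and Gaussian differential privacy (GDP) [DRS22] describe privacy by one number. This number composes simply, controls groups of every size, and gives an $(\varepsilon,\delta)$ guarantee for every $\delta$. Both notions lack one basic tool, privacy amplification by subsampling [KLN+08].

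When a $\rho$-zCDP algorithm runs on a batch that contains each element with probability $\lambda$, the variance of its privacy loss suggests the parameter $\lambda^2\rho$. For the Gaussian mechanism, however, the parameter remains $\rho$ [Ste22, Section 6.6]. The expected bound holds for the Rényi divergences only up to order about $\ln(1/\lambda)/\rho$. This was a main motivation for truncated CDP [BDRS18].

The same obstacle appears in differentially private stochastic gradient descent (DP-SGD) [ACG+16]. For $t$ steps with noise scale $\sigma$, the central limit theorem predicts $\sqrt W$-GDP with $W=t\lambda^2(e^{1/\sigma^2}-1)$ [BDLS20]. The prediction is not a valid guarantee [GLW21]. Feldman and Shenfeld [FS26] recently proved it up to shifts in $\varepsilon$ and $\delta$, by truncating the large privacy losses in the analysis. For fixed $\sigma$ and $\lambda=1/t$ they obtain the *central limit rate* $\varepsilon\approx\sqrt{2W\ln(1/\delta)}$ as long as $\ln(1/\delta)\lesssim\sigma^2\ln^2t$. Beyond this range the rate is false (Appendix A).

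The outputs responsible for these failures are very rare. This raises the question of whether an algorithm can avoid them. That is, is a subsampled algorithm statistically close to a single algorithm that has the predicted privacy at every $\delta$?

The difficulty is consistency. Lowering the probability of an output on one dataset creates a new large privacy loss against its other neighbors, and the repairs can spread to all datasets.

### 1.1 Our contributions

We answer the question positively. We call $\tilde M$ a *$\gamma$-correction* of $M$ if their output distributions are within total variation distance $\gamma$ on every dataset. A correction inherits every utility guarantee of $M$, up to an additional failure probability $\gamma$.

**Amplification of zCDP.** Let $M$ be $\rho$-zCDP with $\rho\le1$, and let $n$ be the expected batch size. We show that the subsampled algorithm has a $\gamma$-correction that is $O(K^2\lambda^2\rho)$-zCDP, where
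$$K=\exp\Big(\rho+2\sqrt{\rho\ln(3n/\gamma)}\Big)$$
(Theorem 3.2). Thus zCDP and GDP are amplified at the expected rate when $\rho\ln(n/\gamma)=O(1)$. When this product and $\gamma$ tend to zero, the zCDP parameter is $(1+o(1))\lambda^2\rho$.

The factor $K$ is the likelihood-ratio cutoff of [FS26], evaluated at probability about $\gamma/n$. In other words, their tail condition is needed only at this one level, and not at the level $\delta$ of the final guarantee.

**Subsampled compositions.** Correcting each step separately would lose the factor $K^2$ in every step. We avoid this loss by correcting the whole transcript at once. For every fixed $\rho$, and for datasets of size up to $t^{\Theta(\ln t)}$, the composition of $t$ subsampled steps has a $t^{-\Omega(\ln t)}$-correction whose Rényi divergences satisfy
$$D_q\le\frac q2\,t\lambda^2\Big(\tilde V+O(\min\{\lambda q,1\})\Big)\qquad\text{for all }q\ge2$$
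(Theorem 4.1). Here $\tilde V$ bounds the $\chi^2$ divergence of one step. The bound is linear in $q$ at all orders. It has the constant of the central limit theorem at all orders $q=o(1/\lambda)$, an exponentially larger range than without the correction.

**The subsampled Gaussian mechanism.** For any fixed $\sigma$, one corrected version of DP-SGD has the central limit rate for all $\delta$ simultaneously, with the sharp constant for $\ln(1/\delta)=o(t)$ (Corollary 4.4). If $W\to\mu^2$ and the records have $o(\sqrt t)$ bits, then a correction is $(\mu+o(1))$-GDP (Corollary 4.5). In this regime the central limit theorem becomes a guarantee that covers the entire trade-off curve.

**Optimality.** We show that no correction can improve on $\lambda^2\rho$, and that for constant $\rho$ the factor $K^2$ is necessary up to $O(\ln n)$ (Theorem 5.1). The bound on the dataset size for compositions is therefore also necessary, up to the constant in the exponent.

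**Sample complexity.** As an application, consider any statistical task that is solvable with $n$ samples under $\rho$-zCDP, where $\rho=O(1/\ln n)$. For every $\rho'<\rho$, it is solvable under $\rho'$-zCDP with $O(n\sqrt{\rho/\rho'})$ samples (Corollary 6.1).

**Limitations.** The corrections require the output densities on all subsets of the dataset, so they are not efficient. They do not change the privacy profile of uncorrected DP-SGD. For constant $\rho$ and unrestricted domains, our composition bound at orders $q\gtrsim1/\lambda$ matches the central limit theorem only up to a constant factor. We do not know whether that factor is needed.

### 1.2 Related work

The closest work is [FS26], from which we take the use of the $\chi^2$ divergence and the cutoff on the likelihood ratio. Bounds on subsampled Rényi divergences [Mir17] of bounded order appear in [ACG+16, BDRS18, MTZ19]. We compare these results with ours in Appendix A.

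Changing two distributions slightly to remove their large privacy losses is a standard step in analyses [DRV10], and it underlies approximate zCDP [BS16]. There the change depends on the pair, so it does not define an algorithm.

Several transformations do act on whole algorithms.

- Lin, Wang, Ma and Wang [LWMW25] turn approximate DP into pure DP when $\delta$ is small relative to the size of the output space.
- Bun et al. [BGH+23] reduce $\delta$ to any chosen positive value with roughly quadratically more samples. Blanc, Pires and Pitassi [BPP25] use this to show that approximate DP scales linearly with the sample size, a property that they take as an axiom of privacy.
- Ghazi et al. [GKK+23] test the local privacy of an algorithm before running it, in order to obtain user-level DP.

We know of no earlier transformation that amplifies zCDP for arbitrary output spaces. Keeping a function unchanged on typical inputs and smoothing it elsewhere is the idea of Lipschitz extensions [KNRS13].

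Our corrections are built from the Gibbs variational formula with a restricted family of posteriors, as in variational inference [JGJS99]. Posterior probabilities of participation were used to analyze amplification in [CGST24, FS25]. Our lower bounds use the packing argument of [BS16] and an instance in the spirit of lower bounds for private sampling [RSSS21].

## 2 Preliminaries

All spaces are standard Borel. We write $\bar\Phi$ for the tail of the standard normal distribution and $x_+=\max\{x,0\}$.

### 2.1 Subsampling and corrections

A dataset is a sequence $\boldsymbol s\in\mathcal X_\bot^N$, where $\mathcal X_\bot=\mathcal X\cup\{\bot\}$ and $\bot$ is a null element. Two datasets are *adjacent* if one results from the other by changing one entry to $\bot$. For $T\subseteq[N]$, the dataset $\boldsymbol s_T$ agrees with $\boldsymbol s$ on $T$ and is null elsewhere. We write $T+j$ for $T\cup\{j\}$.

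Fix $\lambda\in(0,1/2]$. Let $\pi$ be the law of a set that contains each index independently with probability $\lambda$, and let $n=\lambda N$. The *$\lambda$-subsampled* algorithm $M_\lambda$ outputs $M(\boldsymbol s_T)$ for $T\sim\pi$. In an adaptive composition each step sees the earlier outputs and uses a fresh set $T$.

**Definition 2.1 (Correction).** An algorithm $\tilde M$ is a *$\gamma$-correction* of $M$ if, for every $\boldsymbol s$, the distributions $\tilde M(\boldsymbol s)$ and $M(\boldsymbol s)$ are within total variation distance $\gamma$.

Suppose that $M(\boldsymbol s)$ has density $F_{\boldsymbol s}$. Given functions $0<\tilde F_{\boldsymbol s}\le F_{\boldsymbol s}$ with $\int\tilde F_{\boldsymbol s}\ge1-\gamma$, we obtain a $\gamma$-correction by normalizing $\tilde F_{\boldsymbol s}$. Equivalently, we run $M$, accept its output $y$ with probability $\tilde F_{\boldsymbol s}(y)/F_{\boldsymbol s}(y)$, and restart otherwise. Only the accepted output is released.

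### 2.2 Concentrated and Gaussian differential privacy

The Rényi divergence of order $q>1$ is $D_q(P\|Q)=\frac1{q-1}\ln\int P^qQ^{1-q}$, and $\chi^2(P\|Q)=e^{D_2(P\|Q)}-1$. A pair $(P,Q)$ is *$\rho$-zCDP* if $D_q\le\rho q$ in both directions for all $q>1$. Equivalently,
$$\int P^uQ^{1-u}\le e^{\rho u(u-1)}\qquad\text{for all real }u\notin(0,1).\tag{1}$$
The pair is *$\mu$-GDP* if $|\bar\Phi^{-1}(P(E))-\bar\Phi^{-1}(Q(E))|\le\mu$ for every event $E$, with the convention $\infty-\infty=0$. An algorithm has one of these properties if its outputs on all adjacent datasets do.

We use the following facts from [BS16, Mir17].

- The zCDP parameter adds under adaptive composition. It becomes $r^2\rho$ for datasets that are $r$ adjacency steps apart.
- Bounds on $D_q$ are preserved by post-processing and by mixtures of pairs.
- A bound $D_q\le d$ in both directions implies $(d+\ln(1/\delta)/(q-1),\delta)$-DP.

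The Gaussian mechanism adds $\mathcal N(0,\sigma^2I)$ to a sum of vectors of norm at most one, where $\bot$ contributes zero. It is $1/(2\sigma^2)$-zCDP.

The output distributions of a zCDP algorithm are mutually absolutely continuous. We fix positive, jointly measurable densities with respect to the output on the null dataset.

Every $\mu$-GDP pair is $\mu^2/2$-zCDP. The converse holds up to a constant; see [CPA26] for the optimal conversion. Appendix B has a short proof of the version we need.

**Lemma 2.2 (Events under zCDP).** If $(P,Q)$ is $\rho$-zCDP, then it is $O(\sqrt\rho)$-GDP, and every event $E$ satisfies
$$\sqrt{\ln(1/Q(E))}\le\sqrt{\ln(1/P(E))}+\sqrt\rho.\tag{2}$$

## 3 Amplification of a single step

In this section we correct one subsampled algorithm. We first describe a substitute for the mixture that has the right privacy but too little mass, and then combine it with the mixture. The proofs are in Appendix B.

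### 3.1 Warm-up: the geometric mean

Suppose that there is one element, and let $A$ and $B$ be the output densities without it and with it. Let $\ell=\ln(B/A)$. The subsampled density is $(1-\lambda)A+\lambda B=Ae^{\phi(\ell)}$, where
$$\phi(\ell)=\ln(1-\lambda+\lambda e^\ell)=\max_{0\le\kappa\le1}\{\kappa\ell-\mathrm{kl}(\kappa)\}.$$
Here $\mathrm{kl}(\kappa)$ is the KL divergence of $\mathrm{Bernoulli}(\kappa)$ from $\mathrm{Bernoulli}(\lambda)$. The maximizer $\kappa=\phi'(\ell)$ is the posterior probability that the element was sampled. It tends to $1$ as $\ell$ grows, which is why large losses are not amplified.

Freezing $\kappa=\lambda$ gives the geometric mean $A^{1-\lambda}B^\lambda$. Its log-ratio to $A$ is exactly $\lambda\ell$. Unfortunately it loses too much mass. For the Gaussian mechanism on $N$ orthonormal vectors, only $e^{-(1-\lambda)\rho n}$ of the mass remains.

### 3.2 Clipped mixtures

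We instead let $\kappa$ move within an interval. For $K=e^a\ge1$, define
$$\psi(\ell)=\max_{\phi'(-a)\le\kappa\le\phi'(a)}\{\kappa\ell-\mathrm{kl}(\kappa)\}.\tag{3}$$
The maximum is attained at $\kappa=\phi'(\hat\ell)$, where $\hat\ell$ is $\ell$ clipped to $[-a,a]$. Thus $\psi$ equals $\phi$ on $[-a,a]$ and is linear on each side of this interval. Moreover,
$$\lambda\ell\le\psi(\ell)\le\phi(\ell),\qquad\psi(0)=0,\qquad\lambda/K\le\psi'\le\lambda K.\tag{4}$$

The *clipped mixture* of $A,B>0$ is $m(A,B)=Ae^{\psi(\ln(B/A))}$. It satisfies $m(A,A)=A$ and $m(A,B)\le(1-\lambda)A+\lambda B$. Its key property is that it preserves bounds on Rényi moments, just as an ordinary mixture does.

**Lemma 3.1 (Moments of clipped mixtures).** For all $A,B,A',B'>0$ and $u\notin(0,1)$,
$$m(A,B)^u\,m(A',B')^{1-u}\le(1-\lambda)A^uA'^{\,1-u}+\lambda B^uB'^{\,1-u}.$$

Let $p_T$ be the density of $M(\boldsymbol s_T)$. We average out the elements one at a time:
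$$f_{N,T}=p_T,\qquad f_{j-1,T}=m(f_{j,T},f_{j,T+j})\ \text{ for }T\subseteq[j-1],\qquad\tilde F_{\boldsymbol s}=f_{0,\emptyset}.\tag{5}$$
By Lemma 3.1, clipping for one element cannot spoil the moment bounds of another. This resolves the consistency problem and gives the following theorem.

**Theorem 3.2 (Amplification of zCDP).** There is a universal constant $C$ with the following property. Let $M$ be $\rho$-zCDP with $0<\rho\le1$, let $n=\lambda N\ge1$, and let $0<\gamma\le1/2$. Put
$$K=\exp\Big(\rho+2\sqrt{\rho\ln(3n/\gamma)}\Big),\qquad\eta=\min\{1,\gamma+\ln K\}.$$
Then $M_\lambda$ has a $\gamma$-correction that is $(1+C\eta^{1/4})K^2\lambda^2\rho$-zCDP.

By Lemma 2.2, subsampling a $\mu$-GDP algorithm with $\mu^2\ln(3n/\gamma)\le1$ gives $O(\lambda\mu)$-GDP after a $\gamma$-correction.

The theorem can also be applied to each of $t$ adaptive steps, with $\gamma/t$ in place of $\gamma$. This gives $(1+o(1))t\lambda^2\rho$-zCDP when $\gamma\to0$ and $\rho\ln(tn/\gamma)\to0$.

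## 4 Subsampled compositions

For constant $\rho$, the factor $K$ is $e^{\Theta(\sqrt{\ln n})}$. In a composition, however, an element has a large posterior probability of participation in only a few steps. We exploit this by constraining an average over the steps. The proofs are in Appendix C.

### 4.1 Correcting the transcript

**Theorem 4.1 (Subsampled composition).** For every $\rho>0$ there is a constant $C$ with the following property. Let
$$t\ge C,\qquad1/t\le\lambda\le1/2,\qquad\gamma=\exp\Big(-\frac{\ln^2t}{400\rho}\Big),\qquad N\le1/\gamma.$$
Let $M_1,\dots,M_t$ be $\rho$-zCDP for all values of the earlier outputs, and let $\tilde V$ bound their $\chi^2$ divergences on adjacent datasets. Then the adaptive composition of the $\lambda$-subsampled algorithms has a $\gamma$-correction $\tilde M$ such that
$$D_q\big(\tilde M(\boldsymbol s)\,\|\,\tilde M(\boldsymbol s')\big)\le\frac q2\,t\lambda^2\Big(\tilde V+C\min\{\lambda q,1\}\Big)$$
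for all adjacent $\boldsymbol s,\boldsymbol s'$ and all $q\ge2$. Moreover, $\tilde M$ is $Ct\lambda^2$-zCDP and $C\lambda\sqrt t$-GDP.

One can always take $\tilde V=e^{2\rho}-1$.

To define the correction, fix a transcript $y=(y_1,\dots,y_t)$. Let $p_{i,T}$ be the density of $y_i$ under $M_i(\boldsymbol s_T;y_{<i})$. The composition has density $F_{\boldsymbol s}=\prod_i\mathbb E_{T\sim\pi}\,p_{i,T}$.

For a tuple $\nu=(\nu_1,\dots,\nu_t)$ of fully supported distributions on the subsets of $[N]$, let
$$\mathcal E_{\boldsymbol s}(\nu)=\sum_{i=1}^t\Big(\mathbb E_{T\sim\nu_i}\ln p_{i,T}-\mathrm{KL}(\nu_i\|\pi)\Big).$$
The Gibbs variational formula says that $\mathcal E_{\boldsymbol s}(\nu)\le\ln F_{\boldsymbol s}$. Equality holds at the posterior $\nu_i^*(T)\propto\pi(T)p_{i,T}$.

We measure how strongly $\nu$ implicates element $j$ by a third moment of its conditional odds:
$$I_j(\nu)=\frac1{t\lambda^3}\sum_{i=1}^t\sum_{T\not\ni j}\frac{\nu_i(T+j)^3}{\nu_i(T)^2}.$$
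Let $I_0=33e^{12\rho}$, and define the *excess* of $\nu$ as $\xi(\nu)=\big(\ln(\max_{j\in[N]}I_j(\nu)/I_0)\big)_+$. The correction is given by
$$\ln\tilde F_{\boldsymbol s}=\sup_{\nu:\ \xi(\nu)\le1}\Big\{\mathcal E_{\boldsymbol s}(\nu)-t\,\xi(\nu)^4\Big\}.\tag{6}$$
By continuity the supremum can be taken over a fixed countable set, so it is measurable. The prior has $I_j=(1-\lambda)^{-2}\le I_0$, and hence $0<\tilde F_{\boldsymbol s}\le F_{\boldsymbol s}$. Equality on the right holds whenever the posterior has zero excess.

**Lemma 4.2 (Typical posteriors).** Under the conditions of Theorem 4.1, on every dataset, $\xi(\nu^*)=0$ with probability at least $1-\gamma$.

**Lemma 4.3 (Moments of the correction).** Under the same conditions, for all adjacent $\boldsymbol s,\boldsymbol s'$ in either order and all $q\ge2$,
$$\ln\int\tilde F_{\boldsymbol s}^{\,q}\tilde F_{\boldsymbol s'}^{\,1-q}\le\frac{t\lambda^2\tilde V}2\,q(q-1)+Ct\lambda^2q^2\min\{\lambda q,1\},$$
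where $C$ depends only on $\rho$.

The two directions of Lemma 4.3 use different parts of (6). When an element is removed, we reset its coordinate of $\nu$ to the prior. This cannot increase the excess, and the bound on $I_j$ limits the loss.

When an element is added, its coordinate must be allowed to depend on the others, or else the loss has a drift of order $t\lambda$. This dependence slightly increases the excess. The penalty $t\xi^4$ makes room for the increase at the cost of a third-order term.

### 4.2 The subsampled Gaussian mechanism

By DP-SGD we mean the $t$-step adaptive composition of $\lambda$-subsampled Gaussian mechanisms, in any dimension. Fix $\sigma>0$, and let
$$\tilde V=e^{1/\sigma^2}-1,\qquad W=t\lambda^2\tilde V,\qquad\gamma=\exp(-\sigma^2\ln^2t/200).$$

**Corollary 4.4 (The central limit rate for all $\delta$).** There is a constant $C$, depending only on $\sigma$, with the following property. If $t\ge C$, $\lambda=1/t$ and $N\le1/\gamma$, then DP-SGD has a $\gamma$-correction that is $(\varepsilon,\delta)$-DP for every $\delta\in(0,1/2]$, with
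$$\varepsilon=\Big(1+C\min\Big\{\sqrt{\ln(1/\delta)/t},\,1\Big\}\Big)\sqrt{\frac{2\tilde V\ln(1/\delta)}t}.$$

Over a finite domain, a second small correction takes care of the high orders. The sharp constant then holds along the whole trade-off curve.

**Corollary 4.5 (A central limit theorem without shifts).** Let $t\to\infty$ with $W\to\mu^2\in(0,\infty)$, $N\le1/\gamma$ and $\ln|\mathcal X|=o(\sqrt t)$. Then DP-SGD has a $2\gamma$-correction that is $(\mu+o(1))$-GDP.

## 5 Lower bounds

Both $\lambda^2\rho$ and $K$ are forced by the Gaussian mechanism for histograms. The proof is in Appendix D.

**Theorem 5.1 (Optimality of the corrections).** For all $\rho\in(0,1]$, $\lambda$ and $N$, there is a $\rho$-zCDP Gaussian mechanism $M$ such that every $\tilde\rho$-zCDP $(1/5)$-correction of $M_\lambda$ satisfies the following, where $n=\lambda N$.

1. If $\rho n^2\to\infty$, then $\tilde\rho\ge(1-o(1))\lambda^2\rho$.
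2. Let $K_0=\exp(\rho+2\sqrt{\rho\ln n})$. If $\rho$ is fixed, $n$ is sufficiently large and $\lambda\le1/K_0$, then $\tilde\rho=\Omega(K_0^2\lambda^2/\ln n)$.

For fixed $\rho$ and $\gamma=1/5$ we have $K=(1+o(1))K_0$. The second bound therefore matches Theorem 3.2 up to a factor $O(\ln n)$.

It also applies to any composition whose first step is $M$. For $\lambda=1/t$ and $\ln n=\ln^2t/(9\rho)$, it gives $\tilde\rho=\Omega(t^{4/3}\lambda^2/\ln^2t)$, which is much larger than $t\lambda^2$. Thus a condition of the form $\ln N=O(\ln^2t/\rho)$ is necessary in Theorem 4.1.

## 6 Application: sample complexity under zCDP

Under pure DP, subsampling shows that reducing $\varepsilon\le1$ by some factor increases the sample complexity of any task by at most the same factor, up to a constant. Theorem 3.2 gives the corresponding law for zCDP. Following the convention for statistical tasks, in this section privacy refers to replacing one sample. The proof is in Appendix D.

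**Corollary 6.1 (Scaling of the sample complexity).** Let $M$ be a $\rho$-zCDP algorithm on $\mathcal X^n$, let $0<\rho'\le\rho\le1$, and let $0<\gamma\le1/2$. There is a $\rho'$-zCDP algorithm $M'$ on
$$N=O\Big(n\sqrt{\rho/\rho'}\;e^{2\sqrt{\rho\ln(6n/\gamma)}}\Big)$$
samples such that, for every distribution $\mathcal D$, the outputs $M'(\mathcal D^N)$ and $M(\mathcal D^n)$ are within total variation distance $\gamma+e^{-n/4}$.

## Appendix A. Comparison with existing approaches

The table concerns DP-SGD with fixed $\sigma$, $\lambda=1/t$ and $N=\mathrm{poly}(t)$.

| Method | Algorithm | Range of the Gaussian behavior |
|---|---|---|
| Rényi bounds and truncated CDP [ACG+16, BDRS18, MTZ19] | original | orders $q=O(\ln t)$ |
| Shifted GDP [FS26] | original | $\ln(1/\delta)=O(\ln^2t)$ |
| This work, sharp constant | corrected | orders $q=o(t)$, and $\ln(1/\delta)=o(t)$ |
| This work, up to a constant | corrected | all orders and all $\delta$ |

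No better analysis of the original algorithm can close this gap. Let $P=\mathcal N(1,\sigma^2)$, $Q=\mathcal N(0,\sigma^2)$ and $E=(1/2+\sigma^2\ln(3t),\infty)$. On $E$, the mixture $(1-\lambda)Q+\lambda P$ is at least $3Q$. Also, $Q(E)=\exp(-(1/2+o(1))\sigma^2\ln^2t)$.

So, for large $t$, even one step is not $(1,\delta)$-DP at $\delta=\exp(-\sigma^2\ln^2t)$. At the same $\delta$, Corollary 4.4 gives $\varepsilon=O(\ln t/\sqrt t)$ for the whole corrected run.

## Appendix B. Proofs for Sections 2 and 3

**Proof of Lemma 2.2.** By post-processing, $P(E)^qQ(E)^{1-q}\le e^{\rho q(q-1)}$. That is,
$$\ln\frac1{Q(E)}\le\frac q{q-1}\ln\frac1{P(E)}+\rho q.$$
Taking $q=1+\sqrt{\ln(1/P(E))/\rho}$ gives (2).

The function $g(z)=\sqrt{-\ln\bar\Phi(z)}$ is increasing. Its derivative is positive and continuous, and tends to $1/\sqrt2$ as $z\to\infty$. Hence $g'\ge c$ on $[0,\infty)$ for some $c>0$.

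Let $P(E)=\bar\Phi(z_1)$ and $Q(E)=\bar\Phi(z_2)$, with $z_1\le z_2$ by symmetry. By (2) we have $g(z_2)-g(z_1)\le\sqrt\rho$. Applying (2) to the complement and the reversed pair gives $g(-z_1)-g(-z_2)\le\sqrt\rho$. So the parts of $[z_1,z_2]$ on the two sides of zero each have length at most $\sqrt\rho/c$. ∎

**Proof of Lemma 3.1.** By symmetry assume $u\ge1$. By (3), $m(A,B)$ is the maximum of $e^{-\mathrm{kl}(\kappa)}A^{1-\kappa}B^\kappa$ over a fixed interval. Take the maximizer $\kappa$ for $(A,B)$, and use the same $\kappa$ to bound $m(A',B')$ from below. Since $1-u\le0$, the left-hand side is at most
$$e^{-\mathrm{kl}(\kappa)}\big(A^uA'^{\,1-u}\big)^{1-\kappa}\big(B^uB'^{\,1-u}\big)^\kappa\le m\big(A^uA'^{\,1-u},\,B^uB'^{\,1-u}\big).$$
A clipped mixture is at most the ordinary one, which gives the claim. ∎

The next lemma passes from unnormalized densities to zCDP.

**Lemma B.1 (Normalization).** Let $0<\eta\le1$ and $0<\tau\le2\eta$. Let $f_0,f_1>0$ have integrals $Z_0,Z_1\in[e^{-2\eta},1]$, and suppose that
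$$\int f_1^uf_0^{1-u}\le\exp(9\eta+\tau^2u^2)\qquad\text{for all real }u.$$
Then $(P,Q)=(f_1/Z_1,f_0/Z_0)$ is $(1+O(\eta^{1/4}))\tau^2$-zCDP.

*Proof.* For $|u|\ge1$, Jensen's inequality gives $\int f_1^uf_0^{1-u}\ge Z_0(Z_1/Z_0)^u$. Taking $u=\pm2\sqrt\eta/\tau$, we get $|\ln(Z_1/Z_0)|\le8\sqrt\eta\,\tau$.

Let $L=\ln(P/Q)$ and $X=L/\tau$, with expectations under $Q$. For all real $v$,
$$\mathbb Ee^{vX}\le\exp(11\eta+8\sqrt\eta\,|v|+v^2).\tag{7}$$
For $|v|\ge\eta^{1/4}$, the exponent is at most $(1+19\eta^{1/4})v^2$. Using $1+v^2X^2/2\le\cosh(vX)$ at $v=\eta^{1/4}$, we obtain $\mathbb EX^2\le2+O(\eta^{1/4})$.

We now verify (1) for $u\notin(0,1)$. If $|u|\tau\ge4\eta^{1/4}$, then $|u|\ge2\eta^{-3/4}$, and so $u^2\le(1+\eta^{3/4})u(u-1)$. The claim then follows from (7) with $v=u\tau$.

Otherwise, Taylor's theorem for $r\mapsto r^u$ at $r=1$ gives
$$e^{uL}\le1+u(e^L-1)+\tfrac12u(u-1)L^2e^{(|u|+4)|L|}.$$
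Let $b=(|u|+4)\tau=O(\eta^{1/4})$. By (7),
$$\mathbb E\big[X^2e^{b|X|}\big]\le\mathbb EX^2+b\,\mathbb E\big[|X|^3e^{b|X|}\big]\le2+O(\eta^{1/4}).$$
As $\mathbb Ee^L=1$, we conclude that $\mathbb Ee^{uL}\le1+(1+O(\eta^{1/4}))\tau^2u(u-1)$. ∎

**Proof of Theorem 3.2.** If $\lambda K\ge1$, then $M_\lambda$ itself satisfies the claim. Assume $\lambda K<1$, and define $\tilde F_{\boldsymbol s}$ by (5). It is positive and at most the density of $M_\lambda(\boldsymbol s)$. Let $H=\ln(3n/\gamma)$ and $a=\ln K=\rho+2\sqrt{\rho H}$. All expectations over subsets refer to sampling at rate $\lambda$.

Fix $j$ and $T\subseteq[j-1]$, and let $A=f_{j,T}$, $B=f_{j,T+j}$ and $\ell=\ln(B/A)$. Apply Lemma 3.1 to the indices $j+1,\dots,N$ in turn. For $u\notin(0,1)$, this gives
$$\int Ae^{u\ell}\le\mathbb E_{T'\subseteq\{j+1,\dots,N\}}\int p_{(T\cup T')+j}^u\;p_{T\cup T'}^{1-u}\le e^{\rho u(u-1)}.\tag{8}$$
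For $u\in(0,1)$, the left-hand side is at most $1$ by Hölder's inequality.

*The lost mass.* The gap $(1-\lambda)A+\lambda B-m(A,B)$ equals $A(e^{\phi(\ell)}-e^{\psi(\ell)})$. There are three ranges of $\ell$.

- If $|\ell|\le a$, the gap vanishes.
- If $\ell>a$, it is at most $\lambda B$, because $\psi(\ell)\ge0$.
- If $\ell<-a$, it is at most $\lambda A(|\ell|-a)$, because $\phi(-a)-\lambda(|\ell|-a)\le\psi(\ell)\le\phi(\ell)\le\phi(-a)\le0$.

Markov's inequality and (8) give, for $z\ge0$,
$$\int_{\ell>a}B\le e^{-H},\qquad\int_{\ell<-a-z}A\le e^{-(a+z-\rho)^2/(4\rho)}\le e^{-H-z^2/(4\rho)}.$$
So the gap integrates to at most $\lambda e^{-H}(1+\sqrt{\pi\rho})\le3\lambda e^{-H}$.

The quantity $\mathbb E_{T\subseteq[j]}\int f_{j,T}$ equals $1$ at $j=N$. It drops by at most $3\lambda e^{-H}$ each time $j$ decreases by one. Therefore $\int\tilde F_{\boldsymbol s}\ge1-3ne^{-H}=1-\gamma$.

*The moments.* Let $\boldsymbol s'$ be $\boldsymbol s$ with entry $j$ changed to $\bot$. For $T\subseteq[j-1]$, the function $f_{j-1,T}$ is $Ae^{\psi(\ell)}$ on $\boldsymbol s$, and it is $m(A,A)=A$ on $\boldsymbol s'$. Applying Lemma 3.1 to the indices $1,\dots,j-1$ gives
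$$\int\tilde F_{\boldsymbol s}^{\,u}\tilde F_{\boldsymbol s'}^{\,1-u}\le\mathbb E_{T\subseteq[j-1]}\int Ae^{u\psi(\ell)}\qquad\text{for }u\notin(0,1).$$

Let $v=u\lambda K$. By (4), $u\psi(\ell)$ lies between $v\ell/K^2$ and $v\ell$. For $x\le0$ we have $e^x-e^{K^2x}\le\min\{1,K^2-1\}\le8\eta$. Hence $e^{u\psi(\ell)}\le e^{v\ell}+8\eta$ for every $\ell$.

By (8) and $\sqrt\rho\le\eta$,
$$\int\tilde F_{\boldsymbol s}^{\,u}\tilde F_{\boldsymbol s'}^{\,1-u}\le\exp(8\eta+\rho v^2+\rho|v|)\le\exp\big(9\eta+(1+\eta)\rho v^2\big).$$
For $u\in(0,1)$ this holds by Hölder's inequality. Lemma B.1 applies with $\tau^2=(1+\eta)K^2\lambda^2\rho\le2\eta^2$ and completes the proof. ∎

## Appendix C. Proofs for Section 4

In this appendix $C$ denotes constants that depend only on $\rho$, and $t$ is large in terms of $\rho$.

### C.1 Isolating one element

Fix $\boldsymbol s$ and $j$, and let $\boldsymbol s'$ be $\boldsymbol s$ with entry $j$ changed to $\bot$. For $T\not\ni j$, put
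$$\ell_{i,T}=\ln\frac{p_{i,T+j}}{p_{i,T}},\qquad\bar\nu_i(T)=\nu_i(T)+\nu_i(T+j),\qquad\kappa_{i,T}=\frac{\nu_i(T+j)}{\bar\nu_i(T)}.$$
Define $\bar\pi$ in the same way as $\bar\nu_i$. We abbreviate $\sum_i\mathbb E_{T\sim\bar\nu_i}x_{i,T}$ as $\langle x\rangle$. Let $\mathcal E_0=\langle\ln p\rangle-\sum_i\mathrm{KL}(\bar\nu_i\|\bar\pi)$. The chain rule for the KL divergence and the definition of $I_j$ give
$$\mathcal E_{\boldsymbol s}(\nu)=\mathcal E_0+\langle\kappa\ell-\mathrm{kl}(\kappa)\rangle,\qquad\mathcal E_{\boldsymbol s'}(\nu)=\mathcal E_0-\langle\mathrm{kl}(\kappa)\rangle,\qquad I_j(\nu)=\frac1{t\lambda^3}\Big\langle\frac{\kappa^3}{(1-\kappa)^2}\Big\rangle.\tag{9}$$
The odds of $\phi'(x)$ are $\lambda e^x/(1-\lambda)$. Therefore
$$\frac{\kappa^3}{(1-\kappa)^2}\le8\lambda^3e^{3x}\qquad\text{for }\kappa=\phi'(x).\tag{10}$$

**Lemma C.1 (Changing one coordinate).** Let $\nu'$ have the same marginals $\bar\nu_i$ as $\nu$, and conditional probabilities $\kappa'_{i,T}$.

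1. If $\kappa'\equiv\lambda$, then $\xi(\nu')\le\xi(\nu)$.
2. If $\lambda/K\le\kappa'\le\lambda K\le1/2$ for some $K\ge1$, then $I_k(\nu')\le e^{7\lambda K^5}I_k(\nu)$ for all $k\ne j$.

*Proof.* Fix $k\ne j$, a step $i$, and a set $T$ that contains neither $j$ nor $k$. In the sum that defines $I_k(\nu')$, the terms of $T$ and $T+j$ add up to
$$\frac{\bar\nu_i(T+k)^3}{\bar\nu_i(T)^2}\left(\frac{x^3}{z^2}+\frac{(1-x)^3}{(1-z)^2}\right),\qquad x=\kappa'_{i,T+k},\quad z=\kappa'_{i,T}.$$
The function $(x,z)\mapsto x^3/z^2$ is convex and homogeneous of degree one, and hence subadditive. So the first factor is at most the sum of the corresponding two terms for $\nu$.

In the first case the second factor is $1$, and $I_j(\nu')\le4\le I_0$. In the second case the second factor is at most $\lambda K^5+(1-\lambda K)^{-2}\le1+7\lambda K^5$. ∎

Let $\mathcal L$ be the class of random variables $\ell$ such that $\mathbb Ee^{u\ell}\le e^{\rho u(u-1)}$ for $u\notin(0,1)$, and such that $Y=e^\ell-1$ has $\mathbb EY=0$ and $\mathbb EY^2\le\tilde V$. By Markov's inequality, $\mathbb P(|\ell|>\rho+z)\le2e^{-z^2/(4\rho)}$ for $z\ge0$. Thus
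$$\mathbb Ee^{\ell^2/(8\rho)}\le C\qquad\text{for all }\ell\in\mathcal L.\tag{11}$$
For a measurable function $h$, let $\Lambda(h)=\sup_{\ell\in\mathcal L}\mathbb Ee^{h(\ell)}$. The next lemma lets $\nu$ depend on the transcript arbitrarily.

**Lemma C.2 (Integration).** For every measurable $h$ there is a function $G_h$ of the transcript, independent of $\nu$, such that $\exp(\mathcal E_0+\langle h(\ell)\rangle)\le G_h$ for all $\nu$, and $\int G_h\le\Lambda(h)^t$.

*Proof.* Take $G_h=\prod_i\mathbb E_{T\sim\bar\pi}[p_{i,T}e^{h(\ell_{i,T})}]$. The first claim is the Gibbs variational inequality in each step. Given $y_{<i}$ and $T$, the variable $\ell_{i,T}$ under the density $p_{i,T}$ belongs to $\mathcal L$. Integrating out $y_t,\dots,y_1$ in this order gives the second claim. ∎

### C.2 The correction

**Proof of Lemma 4.2.** Let $T_i$ be the batch used in step $i$. Its conditional law given $y_{\le i}$ is $\nu_i^*$, for which $\kappa_{i,T}=\phi'(\ell_{i,T})$. By (9) and (10),
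$$I_j(\nu^*)\le\frac8t\sum_iX_i,\qquad X_i=\mathbb E\big[e^{3\ell_{i,T_i\setminus\{j\}}}\,\big|\,y_{\le i}\big].$$
For $k\ge1$, Jensen's inequality and (1) give
$$\mathbb E[X_i^k\mid y_{<i}]\le(1-\lambda)e^{3k(3k-1)\rho}+\lambda e^{3k(3k+1)\rho}\le e^{12\rho k^2}.$$
Taking $k=\ln t/(48\rho)$ shows that $\mathbb P(X_i>\sqrt t)\le e^{-\ln^2t/(192\rho)}$.

Let $X_i'=\min\{X_i,\sqrt t\}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E[e^{X_i'/\sqrt t}\mid y_{<i}]\le\exp(2e^{12\rho}/\sqrt t)$. It follows that $\sum_iX_i'\le3e^{12\rho}t$ except with probability $e^{-\sqrt t}$.

By a union bound, $I_j(\nu^*)\le24e^{12\rho}\le I_0$ for all $j$, except with probability
$$N\big(te^{-\ln^2t/(192\rho)}+e^{-\sqrt t}\big)\le\gamma.$$
The last inequality holds for large $t$ because $N\le1/\gamma$ and $1/192>2/400$. ∎

**Proof of Lemma 4.3.** We use $\boldsymbol s$, $\boldsymbol s'$ and $j$ as in Appendix C.1. Call $\nu$ *admissible* if $\xi=\xi(\nu)\le1$.

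*The remove direction.* Let $\theta=\lambda q$, and let $\nu$ be admissible. By (9) and the first part of Lemma C.1, $\ln\tilde F_{\boldsymbol s'}\ge\mathcal E_0-t\xi^4$. Also, $\langle(\kappa/\lambda)^3\rangle\le eI_0t$. So for every $b>0$,
$$q\big(\mathcal E_{\boldsymbol s}(\nu)-t\xi^4\big)-(q-1)\ln\tilde F_{\boldsymbol s'}\le\mathcal E_0+\Big\langle q(\kappa\ell-\mathrm{kl}(\kappa))-b(\kappa/\lambda)^3\Big\rangle+eI_0bt.$$
The expression in angle brackets is at most $q\phi(\ell)$. It is also at most $\sup_{w\ge0}(\theta w\ell-bw^3)\le(\theta\ell_+)^{3/2}/\sqrt b$. Let $h(\ell)$ be the smaller of these two bounds. Taking the supremum over $\nu$ and using Lemma C.2, we get
$$\ln\int\tilde F_{\boldsymbol s}^{\,q}\tilde F_{\boldsymbol s'}^{\,1-q}\le t\ln\Lambda(h)+Cbt.$$

If $\theta\ge1$, take $b=\theta^2$. Young's inequality gives $h\le\theta^{1/2}\ell_+^{3/2}\le\ell^2/(8\rho)+C\theta^2$. By (11), the right-hand side above is at most $Ct\theta^2$.

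If $\theta<1$, take $b=\theta^3$, so that $h=\min\{q\ln(1+\lambda Y),\ell_+^{3/2}\}$. Then
$$h\le\theta Y-\tfrac12\theta\lambda Y^2+\tfrac13\theta\lambda^2|Y|^3,\qquad|h|\le\frac{\theta|Y|}{1-\lambda},\qquad e^h\le1+h+\tfrac12h^2+\tfrac16|h|^3e^{\ell_+^{3/2}}.$$
By (11), $\mathbb E[|Y|^3e^{\ell_+^{3/2}}]\le C$. Since $\mathbb EY=0$ and $\lambda\le\theta$, it follows that
$$\Lambda(h)\le1+\tfrac12(\theta^2-\theta\lambda)\tilde V+C\theta^3.$$
As $\theta^2-\theta\lambda=\lambda^2q(q-1)$, this proves the remove direction.

*The add direction.* Now let $u=q-1\ge1$ and $\theta=\lambda u\ge1/t$. For admissible $\nu$, put
$$X(\nu)=q(\mathcal E_0-t\xi^4)-u\ln\tilde F_{\boldsymbol s}.$$
By (9), $\tilde F_{\boldsymbol s'}^{\,q}\tilde F_{\boldsymbol s}^{\,1-q}\le\sup_\nu e^{X(\nu)}$. Resetting $\kappa$ to $\lambda$ gives $\ln\tilde F_{\boldsymbol s}\ge\mathcal E_0+\lambda\langle\ell\rangle-t\xi^4$. Therefore
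$$X(\nu)\le\mathcal E_0-\theta\langle\ell\rangle-t\xi^4.\tag{12}$$
By Lemma C.2, the integral we are bounding is at most $e^{t\rho\theta(\theta+1)}$. This suffices when $\theta\ge\theta_0$, for any constant $\theta_0>0$.

Assume that $\theta<\theta_0$, with $\theta_0$ small in terms of $\rho$. Let $K=\theta^{-1/20}$, and let $\psi$ and $\hat\ell$ be as in (3). Let $v(\ell)=8e^{3\hat\ell}$. Then $v\le8K^3$, and $\mathbb Ev(\ell)\le16e^{6\rho}$ on $\mathcal L$. Every admissible $\nu$ falls into at least one of three cases.

*Case 1: $\xi>1/2$.* By (12), $e^{X(\nu)}\le e^{-t/16}G_{-\theta\ell}$. This function has integral at most $e^{-t/16+2\rho\theta t}\le e^{-t/32}$.

*Case 2: $\langle v(\ell)\rangle>I_0t$.* Let $b=1/(16K^3)=\theta^{3/20}/16$. By (12), $e^{X(\nu)}\le e^{-bI_0t}G_{-\theta\ell+bv}$. Since $2bv\le1$, the Cauchy–Schwarz inequality gives
$$\Lambda(-\theta\ell+bv)\le\sqrt{\Lambda(-2\theta\ell)\Lambda(2bv)}\le\exp(3\rho\theta+32e^{6\rho}b).$$
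As $I_0\ge32e^{6\rho}+1$, the integral is at most $e^{t(3\rho\theta-b)}\le e^{-tb/2}\le\exp(-t^{17/20}/32)$.

*Case 3: $\xi\le1/2$ and $\langle v(\ell)\rangle\le I_0t$.* Define $\nu'$ by $\kappa'_{i,T}=\phi'(\hat\ell_{i,T})$. By (10), $I_j(\nu')\le I_0$. Let $d=7\lambda K^5$ and $D=ud=7\theta^{3/4}$, so that $d\le D\le1/2$. The second part of Lemma C.1 gives $\xi(\nu')\le\xi+d\le1$. Hence $\ln\tilde F_{\boldsymbol s}\ge\mathcal E_0+\langle\psi(\ell)\rangle-t(\xi+d)^4$, and
$$X(\nu)\le\mathcal E_0-u\langle\psi(\ell)\rangle+t\big(u(\xi+d)^4-(u+1)\xi^4\big).$$
The factor multiplying $t$ is at most $4D(\xi+D)^3-\xi^4\le CD^4\le C\theta^3$. So $e^{X(\nu)}\le e^{Ct\theta^3}G_{-u\psi}$.

It remains to bound $\Lambda(-u\psi)$. We have $\psi=\phi$ when $|\ell|\le\ln K$, and $-u\psi\le|\ell|$ always, by (4). Therefore
$$\mathbb Ee^{-u\psi}\le\mathbb E(1+\lambda Y)^{-u}+K^{-60}\,\mathbb Ee^{61|\ell|}\le\mathbb E(1+\lambda Y)^{-u}+C\theta^3.$$
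Since $Y\ge-1$, Taylor's theorem gives
$$(1+\lambda Y)^{-u}\le1-u\lambda Y+\tfrac12u(u+1)\lambda^2Y^2(1-\lambda)^{-u-2}.$$
Here $(1-\lambda)^{-u-2}\le e^{6\theta}$. Thus $\Lambda(-u\psi)\le1+\frac12\lambda^2q(q-1)\tilde V+C\theta^3$.

The three bounding functions do not depend on $\nu$, so their sum bounds $\sup_\nu e^{X(\nu)}$. For large $t$, the first two have total integral at most $t^{-2}\le t\theta^3$. The third has integral at most $\exp(\frac12t\lambda^2q(q-1)\tilde V+Ct\theta^3)$. This proves the add direction. ∎

**Proof of Theorem 4.1.** By Lemma 4.2, $\int\tilde F_{\boldsymbol s}\in[1-\gamma,1]$, so normalizing gives a $\gamma$-correction. Normalization adds at most $2q\gamma$ to the bound of Lemma 4.3. This term is absorbed, because $\gamma\le t^{-2}\le t\lambda^3$. Dividing by $q-1\ge q/2$ gives the bound on $D_q$.

For the last claim, take $\tilde V=e^{2\rho}-1$, use $D_q\le D_2$ for $q<2$, and apply Lemma 2.2. ∎

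### C.3 The subsampled Gaussian mechanism

**Proof of Corollary 4.4.** Apply Theorem 4.1 with $\rho=1/(2\sigma^2)$. Let $L=\ln(1/\delta)$ and $q=1+\sqrt{2L/W}$, where $W=\tilde V/t$. For large $t$ we have $q\ge2$ and $\lambda q\le C\sqrt{L/t}$. Hence
$$D_q+\frac L{q-1}\le\Big(1+C\min\{\sqrt{L/t},1\}\Big)\Big(\frac W2+\sqrt{2WL}\Big).$$
The term $W/2\le Ct^{-1/2}\sqrt{2WL}$ is absorbed in the first factor. ∎

**Proof of Corollary 4.5.** First replace each entry independently, with probability $\gamma/N$, by a uniform element of $\mathcal X_\bot$. Then run the correction of Theorem 4.1. The result is a $2\gamma$-correction.

Its outputs on adjacent datasets are mixtures of outputs on adjacent or equal datasets, so the bound of Theorem 4.1 still holds. In addition, the first stage gives
$$D_q\le R:=\ln(N|\mathcal X_\bot|/\gamma)=o(\sqrt t)\qquad\text{for all }q.$$
For $q\ge2R/W$ this implies $D_q\le qW/2$. For smaller $q$ we have $\lambda q=o(1)$. Thus $D_q\le(1+o(1))q\mu^2/2$ uniformly over $q\ge2$.

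Suppose that the claim fails. Then, along a subsequence, there are output distributions $P,Q$ on adjacent datasets and events $E$ with
$$P(E)=\bar\Phi(z_1),\qquad Q(E)=\bar\Phi(z_2),\qquad z_2-z_1\to\mu'>\mu.$$
The limit is finite by the GDP bound of Theorem 4.1. We may assume that $z_1$ converges in $[-\infty,\infty]$.

Suppose that the limit of $z_1$ is finite. We use the central limit theorem of [BDLS20, Section 3.1]. It states that, when $W\to\mu^2$, the trade-off function of the product pair that dominates DP-SGD converges uniformly to that of $\mu$-GDP. The correction changes probabilities by $o(1)$, so $\mu'\le\mu$.

Suppose that $z_1\to+\infty$. The order $q$ chosen in the proof of Lemma 2.2 is then eventually at least $2$. That proof gives $g(z_2)-g(z_1)\le\mu/\sqrt2+o(1)$. Since $g'\to1/\sqrt2$, again $\mu'\le\mu$.

The case $z_1\to-\infty$ follows by passing to the complement and reversing the pair. Each case contradicts $\mu'>\mu$. ∎

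## Appendix D. Proofs for Sections 5 and 6

**Proof of Theorem 5.1.** Let $\mu=\sqrt{2\rho}$, and let the domain be a sufficiently large set of integers $\{1,2,\dots\}$ of finite size. For each cell $k$ of the domain, $M$ outputs $\mu$ times the number of entries equal to $k$, plus independent standard normal noise. For a given $U$, the *winner* is the cell in $[U]$ with the largest output.

*Part 1.* Fix $\eta\in(0,1)$, and let $U=\lceil\exp((1-\eta)^2\rho n^2)\rceil$. When the correction runs on the null dataset, some cell $k$ wins with probability at most $1/U$.

Now run $M_\lambda$ on $N$ copies of $k$. With probability $1-o(1)$, cell $k$ has output $(1+o(1))\mu n$, while all other cells in $[U]$ have output at most $(1-\eta+o(1))\mu n$. So $k$ wins under the correction with probability at least $1/2$.

Group privacy and (2) give $\sqrt{\ln U}\le\sqrt{\ln2}+N\sqrt{\tilde\rho}$. Thus $\tilde\rho\ge((1-\eta)^2-o(1))\lambda^2\rho$, and $\eta$ was arbitrary.

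*Part 2.* Let $r=\lceil2000/(\lambda K_0)\rceil$, $\theta=\lambda r$ and $U=\lfloor N/r\rfloor$. For large $n$,
$$2000/K_0\le\theta\le2001/K_0\le1,\qquad n/2\le\theta U\le n.$$
Divide the first $rU$ positions into $U$ blocks of size $r$, and leave the rest null. Choose $S\subseteq[U]$ uniformly at random. Fill block $k$ with copies of $k$ if $k\in S$, and with $\bot$ otherwise. After subsampling, each cell is independently nonempty with probability at least $(1-e^{-\theta})/2\ge\theta/4$.

Define $z$ by $\bar\Phi(z)=40/n$, so that $z=\sqrt{2\ln n}-o(1)$. Some nonempty cell has noise above $z$, except with probability $\exp(-10\theta U/n)\le e^{-5}$. The probability that some cell in $[U]$ has noise above $z+\mu$ is at most
$$U\bar\Phi(z)\,e^{-\mu z-\mu^2/2}\le\frac{40}\theta\cdot\frac2{K_0}\le0.04.$$
Outside these two events the winner is nonempty, and hence lies in $S$. Under the correction, the winner therefore lies in $S$ with probability at least $3/4$.

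Let $k$ be uniform in $[U]$. Under the correction, $k$ wins with probability at least $3/(2U)$ given $k\in S$, and at most $1/(2U)$ given $k\notin S$. The two conditional experiments can be coupled so that their datasets differ only in block $k$. So they form an $r^2\tilde\rho$-zCDP pair, and (2) gives
$$r\sqrt{\tilde\rho}\ge\sqrt{\ln(2U)}-\sqrt{\ln(2U/3)}\ge\frac{\ln3}{2\sqrt{\ln(2U)}}.$$
The claim follows from $r\le2001/(\lambda K_0)$ and $U\le nK_0$. ∎

**Proof of Corollary 6.1.** Define an algorithm $M^*$ on $\mathcal X_\bot^N$ as follows. It keeps the first $n$ non-null entries, pads them with a fixed element if needed, permutes them at random, and runs $M$. Changing one entry to $\bot$ replaces at most one element of the kept multiset. So $M^*$ is $\rho$-zCDP in the sense of Section 2.

Let $K=\exp(\rho+2\sqrt{\rho\ln(6n/\gamma)})$, let $N=\lceil C_1nK\sqrt{\rho/\rho'}\rceil$ for a large universal constant $C_1$, and let $\lambda=2n/N$. Let $M'$ be the $\gamma$-correction of $M^*_\lambda$ from Theorem 3.2. It is $\rho'/4$-zCDP in the sense of Section 2. By group privacy it is $\rho'$-zCDP under replacement.

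By the Chernoff bound, at least $n$ entries are sampled except with probability $e^{-n/4}$. On this event $M^*_\lambda(\mathcal D^N)$ is distributed as $M(\mathcal D^n)$. ∎
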